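# On the role of second countability in the characterization of distributions by the optimality of an estimate

Claude

*Autonomous unpublished manuscript*

> Let $X$ be a locally compact Abelian group with character group $Y$ and with no subgroup topologically isomorphic to the circle group. Let $\mu$ be a distribution on $X$ whose characteristic function has no zeros and, for some $n\ge 3$, satisfies
> $$\prod_{j=1}^n\hat\mu(y_j+y)=\prod_{j=1}^n\hat\mu(y_j-y),\qquad y_1+\dots+y_n=0,\quad y_j,y\in Y.$$
> For second countable $X$, Feldman and Graczyk proved that $\mu$ is a Gaussian distribution convolved with a distribution on $\{x:2x=0\}$. We show that second countability cannot be dropped: there is a counterexample on a compact connected group of weight at most the continuum. The group analogue of Cramér's decomposition theorem fails on the same group. Under Martin's axiom, both theorems extend to all such groups $X$ of weight less than the continuum. Their validity for groups of weight $\aleph_1$ is therefore independent of ZFC.

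This note concerns the size of the groups on which a theorem of Feldman and Graczyk [1] remains true.

Throughout, $X$ is a locally compact Abelian group, **not assumed to be second countable**, and $Y$ is its character group. We write $(x,y)$ for the duality, $c_X$ for the connected component of zero, and $w(X)$ for the weight, that is, the least cardinality of a base of the topology. Put $X_{(p)}=\{x:px=0\}$. We say that $X$ *contains no circle* if none of its subgroups is topologically isomorphic to $\mathbb T$. Standard facts on structure and duality are taken from [2].

The set of Radon probability measures on $X$ is denoted by ${\rm M}^1(X)$. For $\mu\in{\rm M}^1(X)$, let $\hat\mu$ be its characteristic function and $\bar\mu$ its image under $x\mapsto -x$. By Bochner's theorem, the characteristic functions are exactly the continuous positive definite functions on $Y$ equal to 1 at zero. The class $\Gamma(X)$ of Gaussian distributions consists of those $\gamma$ for which $\hat\gamma(y)=(x,y)e^{-\varphi(y)}$, where $x\in X$ and $\varphi\ge0$ is a continuous solution of
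$$\varphi(u+v)+\varphi(u-v)=2\varphi(u)+2\varphi(v).\tag{1}$$
Such a function has the form $\varphi(y)=\Phi(y,y)$ with $\Phi$ symmetric, biadditive and positive semidefinite.

Suppose that $x_1,\dots,x_n$ is a sample from the shift of $\mu$ by an unknown $\theta\in X$. Rukhin [3] (see also [4, §7.10]) considered estimates $F$ of $n\theta$ such that $F(x_1+c,\dots,x_n+c)=F(x_1,\dots,x_n)+nc$. He called one of them optimal if it minimizes ${\bf E}_\theta|(F,y)-(n\theta,y)|^2$ for all $y\in Y$ simultaneously. Optimality of the sum $x_1+\dots+x_n$ leads to the equation
$$\prod_{j=1}^n\hat\mu(y_j+y)=\prod_{j=1}^n\hat\mu(y_j-y),\qquad y_1+\dots+y_n=0,\quad y_j,y\in Y.\tag{2}$$
Rukhin studied it on groups without elements of order 2. The following theorem allows such elements.

**Theorem A** ([1, Theorem 1]). *Let $X$ be second countable and contain no circle. If $\hat\mu$ has no zeros and satisfies $(2)$ for some $n\ge3$, then $\mu=\gamma*\rho$ with $\gamma\in\Gamma(X)$ and $\rho\in{\rm M}^1(X_{(2)})$.*

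The same class of groups occurs in Feldman's analogue of Cramér's theorem.

**Theorem B** (see [5, pp. 32–38]). *Let $X$ be second countable and contain no circle. If $\mu_1,\mu_2\in{\rm M}^1(X)$ and $\mu_1*\mu_2\in\Gamma(X)$, then $\mu_1,\mu_2\in\Gamma(X)$.*

Circles must be excluded from both theorems. For Theorem A this is shown in [1, Remark 2] by a function on $\mathbb Z$ that goes back to Rukhin: $e^{-m^2}$, multiplied at odd $m$ by a constant slightly larger than 1. Second countability, on the other hand, is a standing assumption in this subject, recent work included [6]. It can be dispensed with in several limit theorems on groups [7]. I have found no earlier study of whether Theorems A and B need it.

The answer involves two standard cardinals (see [8] for the set theory). The first is ${\rm non}(\mathcal M)$, the least cardinality of a nonmeagre subset of $\mathbb R$, or equivalently of $\mathbb N^{\mathbb N}$.

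The second is Martin's number for measure algebras, which we denote by $\mathfrak m_0$. Call a collection of events of positive probability *dense* if every event of positive probability contains one of its members. Then $\mathfrak m_0$ is the least $\kappa$ for which some probability space carries $\kappa$ dense collections with the following property: it is impossible to select one event from each so that all finite intersections of the selected events have positive probability.

Both cardinals lie between $\aleph_1$ and $\mathfrak c=2^{\aleph_0}$, and Martin's axiom implies that both equal $\mathfrak c$. We construct a counterexample of weight at most ${\rm non}(\mathcal M)$, and then prove that none has weight less than $\mathfrak m_0$. Theorems 1 and 2 are proved in ZFC.

**Theorem 1.** *There exist a compact connected Abelian group $X$ and distributions $\mu_+,\mu_-\in{\rm M}^1(X)$ with strictly positive characteristic functions such that the following hold.*

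*(a) The group $X$ contains no circle, $w(X)\le{\rm non}(\mathcal M)\le\mathfrak c$, and $X_{(p)}$ is second countable for every prime $p$.*

*(b) The function $\hat\mu_+$ satisfies $(2)$ for every $n$. However, $\mu_+$ is not of the form $\gamma*\rho$ with $\gamma\in\Gamma(X)$, even if $\rho$ is allowed to be any finite signed measure on $X_{(2)}$.*

*(c) The convolution $\mu_+*\mu_-$ is Gaussian, but neither $\mu_+$ nor $\mu_-$ is.*

**Proof.** We shall realize an analogue of Rukhin's function on a subgroup of a Hilbert space that has no nonzero homomorphism into $\mathbb Z$.

For $M\ge1$, let $\mathcal P(M)$ be the class of strictly positive summable functions $Z$, each defined on some coset of $\mathbb Z$ in $\mathbb R$, such that
$$Z(s)\le M\sqrt{Z(s-1)Z(s+1)}\quad\text{for all } s.\tag{3}$$
The convolution of functions on $\theta_1+\mathbb Z$ and $\theta_2+\mathbb Z$ is a function on $\theta_1+\theta_2+\mathbb Z$. For $a>0$, the function $e^{-as^2}$ belongs to $\mathcal P(e^a)$, and multiplication by it maps $\mathcal P(M)$ into $\mathcal P(Me^a)$.

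The first lemma uses the familiar device of splitting off a Bernoulli part (cf. [9]).

**Lemma 1.** *If $Z_1,\dots,Z_b\in\mathcal P(M)$ and $b\ge2M$, then $W=Z_1*\dots*Z_b\in\mathcal P(4)$.*

**Proof.** Fix $\lambda>0$ and put $F_i(s)=\lambda^sZ_i(s)$. The convolution $F=F_1*\dots*F_b$ equals $\lambda^sW(s)$, so it is finite. Each $F_i$ satisfies (3), and hence $\max\{F_i(s-1),F_i(s+1)\}\ge F_i(s)/M$. Define
$$Q_i(s)=\tfrac12\min\{F_i(s),F_i(s+1)\},\qquad U_i(s)=Q_i(s)+Q_i(s-1),\qquad R_i=F_i-U_i.$$
Then $F_i/(2M)\le U_i\le F_i$, so that $0\le R_i\le(1-\frac1{2M})F_i$. Since $(1-\frac1{2M})^b<\frac12$, the function $V=F-R_1*\dots*R_b$ satisfies $F/2\le V\le F$.

Telescoping gives
$$V=\sum_{i=1}^bR_1*\dots*R_{i-1}*U_i*F_{i+1}*\dots*F_b.$$
Thus $V(s)=Q(s)+Q(s-1)$ for some $Q\ge0$, and so $V(s)\le V(s+1)+V(s-1)$. It follows that $F(s)\le2[F(s+1)+F(s-1)]$, that is,
$$W(s)\le2\left[\lambda W(s+1)+\lambda^{-1}W(s-1)\right].$$
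Minimizing over $\lambda$ proves the lemma. $\square$

**Lemma 2.** *There exist a countable subgroup $Y_0$ of a real Hilbert space and a subgroup $L\subset Y_0$ of index $2$ with the following properties.*

*(a) For every $\delta>0$, the group $L$ is generated by its elements of norm less than $\delta$.*

*(b) Let $\chi=1$ on $L$ and $\chi=-1$ on $Y_0\setminus L$. Then both functions $(11\pm\chi(y))e^{-\|y\|^2}$ are positive definite on $Y_0$.*

**Proof.** For $k\ge0$ put
$$c_k=k+1,\qquad b_k=3^{k+3},\qquad a_k=c_k-c_{k+1}/b_{k+1}.$$
Then $0<a_k<c_k$ and $b_k\ge8e^{c_k}$. Take a tree with root $o$ at level 0, in which every vertex of level $k-1$ has $b_k$ children. Write $|v|$ for the level of $v$.

Let $\eta_v$ be independent centred normal variables with variances $1/(2c_{|v|})$. Set $\xi_o=\eta_o$. For a child $w$ of $v$, with $|w|=k$, set
$$\xi_w=\eta_w+\frac1{b_k}\Big(\xi_v-\sum_{w'}\eta_{w'}\Big),$$
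where $w'$ runs over the children of $v$. Each $\xi_v$ is then the sum of the variables attached to its children. Moreover,
$${\bf E}\xi_w^2=\frac{{\bf E}\xi_v^2}{b_k^2}+\frac{1-1/b_k}{2c_k},$$
so induction gives ${\bf E}\xi_w^2\le1/c_{|w|}$.

Given the variables of levels less than $k$, the families of children of different vertices $v$ of level $k-1$ are independent. If $\xi_v=s_v$, the family belonging to $v$ lies on the hyperplane $\sum_w s_w=s_v$. Its density there is proportional to
$$\exp\Big\{-c_k\sum_w(s_w-s_v/b_k)^2\Big\}=\exp\Big\{-c_k\sum_ws_w^2+\frac{c_k}{b_k}s_v^2\Big\},$$
with a constant that does not depend on $s_v$. Multiplying these densities, we find that the vector $(\xi_w)_{|w|=K}$ has the density
$$C_K\exp\Big\{-\sum_{|v|<K}a_{|v|}s_v^2-c_K\sum_{|w|=K}s_w^2\Big\},\tag{4}$$
where $s_v$ is the sum of $s_w$ over the descendants of $v$ of level $K$. In particular, the variables of any one level are linearly independent.

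Our Hilbert space is the closed linear span of the $\xi_v$ in $L^2$, normed by $\|y\|^2=2\pi^2{\bf E}y^2$. Thus ${\bf E}e^{2\pi iy}=e^{-\|y\|^2}$. Let $L_K$ be the group generated by the variables of level $K$. These groups increase with $K$, and none of them contains $\xi_o/2$. Put
$$L=\bigcup_KL_K,\qquad Y_0=L\cup(\xi_o/2+L).$$
Property (a) holds because the norms of the generators of $L_K$ tend to zero uniformly as $K\to\infty$.

It suffices to prove (b) on $L_K\cup(\xi_o/2+L_K)$ for a fixed $K$. Regard an element $y$ of this group as a linear form in $(s_w)_{|w|=K}$. Write $s_w=\theta_w+N_w$ with $\theta_w\in[0,1)$ and $N_w\in\mathbb Z$. Then
$$e^{2\pi iy(s)}=e^{2\pi iy(\theta)}\chi(y)^{\sum N_w}.$$
Consequently
$$e^{-\|y\|^2}=\int e^{2\pi iy(\theta)}\,[p_0(\theta)+\chi(y)p_1(\theta)]\,d\theta,\tag{5}$$
where $p_0(\theta)$ and $p_1(\theta)$ are the sums of (4) over the integer vectors $N$ with $\sum N_w$ even and odd, respectively.

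Fix $\theta$. For $|w|=K$, let $Z_w(s)=e^{-c_Ks^2}$ on $\theta_w+\mathbb Z$. For $|v|<K$, let $Z_v$ be $e^{-a_{|v|}s^2}$ times the convolution of the functions attached to the children of $v$. Since $b_k\ge8e^{c_k}$, Lemma 1 and downward induction on the level give $Z_v\in\mathcal P(4e^{c_{|v|}})$ for all $v$. As $4e<11$, at the root we obtain
$$Z_o(s)\le\tfrac{11}2\,[Z_o(s-1)+Z_o(s+1)].$$
By construction, $C_KZ_o(s)$ is the sum of (4) over all $N$ with $\sum(\theta_w+N_w)=s$. Summing the last inequality over each parity class, we get $p_0\le11p_1$ and $p_1\le11p_0$. By (5),
$$(11\pm\chi(y))e^{-\|y\|^2}=\int e^{2\pi iy(\theta)}\,[(11p_0\pm p_1)+\chi(y)(11p_1\pm p_0)]\,d\theta.$$
The right side is a mixture of characters with nonnegative weights, which proves (b). $\square$

We return to Theorem 1. Put
$$f_+(y)=\frac{11-\chi(y)}{10}\,e^{-\|y\|^2},\qquad f_-(y)=\frac{11+\chi(y)}{12}\,e^{-\|y\|^2}.$$
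Equivalently,
$$f_\pm(y)=(6/5)^{\pm r(y)}e^{-\|y\|^2},\qquad r(y)=\frac{1-\chi(y)}2.$$
Positive definiteness gives $f_+\le1$, so $\|y\|^2\ge\ln(6/5)$ on $Y_0\setminus L$. The two cosets of $L$ are therefore a positive distance apart, and $\chi$ extends to a continuous character of the closure $\overline{Y_0}$. By continuity, $f_+$ and $f_-$ remain positive definite on $\overline{Y_0}$.

Next we adjoin elements of $\overline{Y_0}$ that rule out homomorphisms into $\mathbb Z$. We use nested series, as in the arguments of Specker [10] and Dudley [11]. Let $\Sigma$ be the set of sequences $\sigma=((u_j,m_j))_{j\ge1}$ such that $u_j\in L$, each $m_j\ge2$ is an integer divisible by $j$, and
$$d_j\|u_j\|\le2^{-j},\qquad\text{where } d_1=1,\quad d_j=m_1\cdots m_{j-1}.$$
Every admissible initial segment has a countably infinite set of one-step continuations. So, in the topology given by initial segments, $\Sigma$ is homeomorphic to $\mathbb N^{\mathbb N}$. Choose a nonmeagre set $S\subset\Sigma$ of cardinality ${\rm non}(\mathcal M)$. The series
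$$z_j(\sigma)=\sum_{i\ge j}\frac{d_i}{d_j}\,u_i$$
converge in $\overline L$, and
$$z_j(\sigma)=u_j+m_jz_{j+1}(\sigma).\tag{6}$$
Let $Y_1$ be the group generated by $Y_0$ and all $z_j(\sigma)$ with $\sigma\in S$ and $j\ge1$.

We claim that every homomorphism $h:Y_1\to\mathbb Z$ is zero. Suppose first that $h\ne0$ on $L$. For $q\in\mathbb Z$, consider the closed set
$$\Sigma_q=\Big\{\sigma\in\Sigma:\ q\equiv\sum_{i\le j}d_ih(u_i)\pmod{d_{j+1}}\ \text{ for all } j\Big\}.$$
By (6), every $\sigma\in S$ belongs to $\Sigma_q$ with $q=h(z_1(\sigma))$.

On the other hand, each $\Sigma_q$ is nowhere dense. Indeed, fix an initial segment of length $j-1$. By Lemma 2(a), there is $u\in L$ with $h(u)\ne0$ and $d_j\|u\|\le2^{-j}$. For at least one of the choices $u_j=0$ and $u_j=u$, the integer $q-\sum_{i\le j}d_ih(u_i)$ is nonzero. If $m_j$ exceeds its absolute value, no continuation lies in $\Sigma_q$. Hence $S$ is meagre, a contradiction.

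Thus $h=0$ on $L$, and so on $Y_0$. Now (6) shows that $h(z_j(\sigma))$ is divisible by arbitrarily large integers. It is therefore zero, and the claim follows.

Let $Y$ be the direct sum of countably many copies of $Y_1$, with the discrete topology, and let $X$ be its character group. Since $Y$ is torsion-free, $X$ is compact and connected. Also $w(X)=|Y|\le{\rm non}(\mathcal M)$. A circle in $X$ would give an epimorphism $Y\to\mathbb Z$ by restriction of characters, and there is none. Finally, (6) and the condition $j\mid m_j$ give $Y_1=Y_0+pY_1$ for every prime $p$. Hence $Y/pY$ is countable, and its character group $X_{(p)}$ is second countable. This proves (a).

For $y=(y^1,y^2,\dots)\in Y$, put $\varphi(y)=\sum_i\|y^i\|^2$ and $\ell(y)=\sum_ir(y^i)$. By Bochner's theorem, there are $\mu_\pm\in{\rm M}^1(X)$ with
$$\hat\mu_\pm(y)=\prod_if_\pm(y^i)=(6/5)^{\pm\ell(y)}e^{-\varphi(y)}.\tag{7}$$
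On $Y_1$ we have $r(y+u)=r(y)+\chi(y)r(u)$. If $\sum y_j=0$, we also have $\sum_j\varphi(y_j+y)=n\varphi(y)+\sum_j\varphi(y_j)$. Therefore
$$\prod_{j=1}^n\hat\mu_+(y_j+y)=\hat\mu_+(y)^n\prod_{j=1}^n\prod_if_{\chi(y^i)}(y_j^i),\tag{8}$$
where $f_{\pm1}$ means $f_\pm$. The right side is unchanged when $y$ is replaced by $-y$, so (2) holds.

Suppose that $\mu_+=\gamma*\rho$, with $\gamma\in\Gamma(X)$ and $\rho$ a finite signed measure on $X_{(2)}$. Then $\hat\rho(2y)=\hat\rho(0)=1$. Since $\ell(2y)=0$, we get $|\hat\gamma(y)|^4=|\hat\gamma(2y)|=e^{-4\varphi(y)}$. It follows that $|\hat\rho(y)|=(6/5)^{\ell(y)}$. This is impossible because $\ell$ is unbounded, and (b) is proved.

By (7), $\hat\mu_+\hat\mu_-=e^{-2\varphi}$, while $\hat\mu_\pm(2y)\ne\hat\mu_\pm(y)^4$ whenever $\ell(y)\ne0$. This proves (c), and completes the proof of Theorem 1. $\square$

**Remark 1.** For $\mu_+$, the sum $F_0=x_1+\dots+x_n$ is in fact optimal among Baire measurable equivariant estimates, for every $n$. Put ${\bf z}=(x_2-x_1,\dots,x_n-x_1)$ and $q={\bf E}_0[(F_0,y)\mid{\bf z}]$. The Fourier transform of the measure with density $q$ with respect to the law of ${\bf z}$ is the left side of (8), viewed as a function of $y_2,\dots,y_n$. By (8) it is positive definite, so $q\ge0$. Any other estimate has the form $F_0+d({\bf z})$, and its risk is
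$$2-2\,{\rm Re}\,{\bf E}_0[q\cdot(d({\bf z}),y)]\ge2-2\,{\bf E}_0q.$$
The right side is the risk of $F_0$.

**Remark 2.** Lemma 2 says that the fractional parts of the $\xi_v$ do not reveal the parity of the sum of the integer parts at any level. It was suggested by the problem of detecting a path in a tree with Gaussian noise [12], and by the problem of recovering a Gaussian field from its values modulo 1 [13]. No result of those papers is used.

We turn to the opposite bound.

**Theorem 2.** *Let $X$ contain no circle and satisfy at least one of the following conditions:*

*(i) $w(c_X)<\mathfrak m_0$;*

*(ii) for some prime $p$, the group $c_X$ has only finitely many elements of order $p$.*

*Then the conclusions of Theorems A and B hold on $X$.*

**Proof.** A family of real random variables $t(y)$, $y\in Y$, will be called *additive* if $t(u+v)=t(u)+t(v)$ almost surely for each pair $u,v$. A *random character* is a family of $\mathbb T$-valued variables with $\zeta(u+v)=\zeta(u)\zeta(v)$ almost surely for each pair. The exceptional sets may depend on $u$ and $v$, and no continuity is required.

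The expectation of a random character is positive definite and determines its finite-dimensional distributions. Every $\hat\mu$ is the expectation of the random character $x\mapsto(x,y)$ on the probability space $(X,\mu)$.

**Lemma 3.** *Under the assumptions of Theorem 2, every integer-valued additive family satisfies $t(y)=0$ almost surely for each $y\in Y$.*

**Proof.** If $y$ is divisible in $Y$ by all powers of some prime, then $t(y)=0$. This applies to the elements of a vector subgroup.

Let $C\subset Y$ be a compact subgroup. We have $C=2^kC+3^kC$ for every $k$, so compactness gives $C=\bigcap_k2^kC+\bigcap_k3^kC$. Thus $t$ vanishes on $C$ as well.

Write $Y=\mathbb R^m\times Y'$, where $Y'$ has a compact open subgroup, and let $B$ be the union of the compact subgroups of $Y'$. Then $t$ factors through the discrete torsion-free group $D=Y/(\mathbb R^m\times B)$. The character group of $D$ is a compact connected subgroup of $X$, and so lies in $c_X$. As $X$ contains no circle, $D$ has no nonzero homomorphism into $\mathbb Z$. In case (i) we have $|D|<\mathfrak m_0$, and in case (ii) the group $D/pD$ is finite.

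Suppose that $t(y_0)=k_0\ne0$ with positive probability for some $y_0\in D$. Condition on this event. In each case we shall obtain a homomorphism $h:D\to\mathbb Z$ with $h(y_0)=k_0$, which is a contradiction.

In case (i), for each $y\in D$, the events of positive probability on which $t(y)$ is almost surely constant form a dense collection. Select an event $A_y$ from each collection so that all finite intersections have positive probability. Let $h(y)$ be the value of $t(y)$ on $A_y$. Since $A_u\cap A_v\cap A_{u+v}$ has positive probability, $h(u+v)=h(u)+h(v)$.

In case (ii), choose $y_1,\dots,y_N$ generating $D$ modulo $pD$. They also generate $D$ modulo $p^kD$ for every $k$. Take an event $A$ of positive probability on which $t(y_1),\dots,t(y_N)$ are constant. On $A$, each $t(y)$ is almost surely constant modulo every $p^k$, and hence almost surely constant. Its value is the required $h(y)$. $\square$

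The next lemma takes the place of the lifting of a Gaussian distribution to a vector space, which is used in the second countable theory [5].

**Lemma 4.** *Under the assumptions of Theorem 2, let $\varphi\ge0$ satisfy $(1)$. There are functions $\Lambda_y:\mathbb T^Y\to\mathbb R$, measurable for the product $\sigma$-algebra, with the following property. For every random character $\zeta$ with ${\bf E}\zeta(y)=e^{-\varphi(y)}$, the family $\Lambda_y(\zeta)$ is additive and centred Gaussian, and $e^{2\pi i\Lambda_y(\zeta)}=\zeta(y)$ almost surely for each $y$.*

**Proof.** Let $G_0$ be a centred Gaussian process on $Y$ with covariance $\Phi/(2\pi^2)$. It is additive, and $\zeta_0=e^{2\pi iG_0}$ has expectation $e^{-\varphi}$.

For a finite set $J\subset Y$, let $P_J(\omega,\cdot)$ be the conditional distribution of $(G_0(y))_{y\in J}$ given the $\sigma$-algebra generated by all the $\zeta_0(y)$, $y\in Y$. The measures ${\bf E}[P_J\otimes P_J]$ are consistent. By Kolmogorov's theorem, they define a pair of processes $G',G''$, each distributed as $G_0$.

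Almost surely, $P_{\{y\}}$ is concentrated on a single coset of $\mathbb Z$. Hence $G'-G''$ is an integer-valued additive family, and it vanishes by Lemma 3. This means that $P_{\{y\}}$ is almost surely degenerate, so $G_0(y)=\Lambda_y(\zeta_0)$ almost surely for some measurable $\Lambda_y$. Since $\zeta$ has the same distribution as $\zeta_0$, these functions have the required property. $\square$

We first prove the conclusion of Theorem B. After a shift, we may assume that $\hat\mu_1\hat\mu_2=e^{-\varphi}$. Take independent random characters $\zeta_1,\zeta_1',\zeta_2,\zeta_2'$ with expectations $\hat\mu_1,\hat\mu_1,\hat\mu_2,\hat\mu_2$. By Lemma 4, the family
$$\Lambda_y(\zeta_1\zeta_2)-\Lambda_y(\zeta_1'\zeta_2)-\Lambda_y(\zeta_1\zeta_2')+\Lambda_y(\zeta_1'\zeta_2')$$
is additive and integer-valued. By Lemma 3, it is zero. Taking its conditional expectation given $\zeta_1$ and $\zeta_2$, we get
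$$\Lambda_y(\zeta_1\zeta_2)=G_1(y)+G_2(y),\qquad G_j(y)={\bf E}[\Lambda_y(\zeta_1\zeta_2)\mid\zeta_j].$$

The families $G_1$ and $G_2$ are additive, centred and independent. By Cramér's theorem on the real line, each $G_1(y)$ is normal, possibly degenerate. Additivity shows that $\varphi_1(y)=2\pi^2{\bf E}G_1(y)^2$ satisfies (1). Further,
$$\zeta_1(y)e^{-2\pi iG_1(y)}=\overline{\zeta_2(y)}\,e^{2\pi iG_2(y)}.$$
The two sides are independent, so both equal a constant $l_1(y)\in\mathbb T$, and $l_1$ is multiplicative. Thus $\hat\mu_1=l_1e^{-\varphi_1}$. Continuity of $\hat\mu_1$ implies that of $\varphi_1$ and $l_1$. Hence $\mu_1\in\Gamma(X)$, and likewise $\mu_2\in\Gamma(X)$.

We now prove the conclusion of Theorem A. Let $f=\hat\mu$. Fix $h\in Y$ and put $R(u)=f(u+h)/f(u-h)$. In (2), take $y=h$, and take $(y_1,y_2,y_3)$ first equal to $(u,v,-u-v)$ and then to $(u+v,0,-u-v)$, the other $y_j$ being zero. Comparing the results gives $R(u)R(v)=R(u+v)R(0)$. So $\beta(u,h)=R(u)/R(0)$ is multiplicative in $u$. The identity $R(y+h)=R(h)\beta(y,h)$ reads
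$$f(y+2h)=f(y)f(2h)\beta(y,h).\tag{9}$$

Multiplying the absolute values of (9) at $y=2u$ and $y=-2u$, we see that the continuous nonnegative function $\varphi(y)=-\frac14\ln|f(2y)|$ satisfies (1). Let $\nu$ be the image of $\mu$ under $x\mapsto2x$, so that $\hat\nu(y)=f(2y)$. Then $\nu*\bar\nu$ is Gaussian. By the part already proved,
$$f(2y)=(x,y)e^{-4\varphi(y)}$$
for some $x\in X$.

If $2y=0$, then $(x,y)=1$. So $2y\mapsto(x,y)$ is a well-defined homomorphism $2Y\to\mathbb T$. Extend it to a homomorphism $l:Y\to\mathbb T$, not necessarily continuous, and put
$$g=f\,\bar l\,e^{\varphi}.$$
Then $g(2y)=1$, and (9) becomes $g(y+2h)=g(y)s(y,h)$, where $s(y,h)=\beta(y,h)e^{4\Phi(y,h)}$ is multiplicative in $y$. Replacing $y$ by $2y$ gives $s(2y,h)=s(y,h)^2=1$. Consequently
$$g(y+4h)=g(y)\,s(y,h)\,s(y+2h,h)=g(y).\tag{10}$$

Take a random character $\zeta$ with expectation $f\bar l=ge^{-\varphi}$. Let $\mathcal F$ be the $\sigma$-algebra generated by the variables $\zeta(4h)$, $h\in Y$. Apply Lemma 4 to the random character $h\mapsto\zeta(4h)$, whose expectation is $e^{-16\varphi}$, and divide the resulting process by 4. We obtain an additive, $\mathcal F$-measurable Gaussian process $G$ with
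$$e^{2\pi iG(4h)}=\zeta(4h),\qquad{\bf E}e^{2\pi iG(y)}=e^{-\varphi(y)}.$$
By (10), for all $y$ and $h$,
$${\bf E}[\zeta(y)\zeta(4h)]=g(y)e^{-\varphi(y+4h)}=g(y)\,{\bf E}\big[e^{2\pi iG(y)}\zeta(4h)\big].$$

The linear span of the $\zeta(4h)$ is an algebra of bounded functions that contains the constants, is closed under conjugation and generates $\mathcal F$. It is therefore dense in $L^2(\mathcal F)$. Hence ${\bf E}[\zeta(y)\mid\mathcal F]=g(y)e^{2\pi iG(y)}$, and
$$g(y)={\bf E}\big[\zeta(y)e^{-2\pi iG(y)}\big].$$
So $g$ is the expectation of a random character, and is positive definite.

It follows that the continuous function $fe^{\varphi}=gl$ equals $\hat\lambda$ for some $\lambda\in{\rm M}^1(X)$. Since $|\hat\lambda|=1$ on $2Y$, the distribution $\lambda*\bar\lambda$ is supported in the annihilator of $2Y$, which is $X_{(2)}$. Thus $\lambda$ is a shift of some $\rho\in{\rm M}^1(X_{(2)})$. Absorbing the shift into the Gaussian factor, we get $\mu=\gamma*\rho$. Theorem 2 is proved. $\square$

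The two bounds combine as follows.

**Theorem 3.** *Let $\kappa_A$ and $\kappa_B$ be the least weights of locally compact Abelian groups that contain no circle and on which the conclusion of Theorem A, respectively Theorem B, fails. Then*
$$\aleph_1\le\mathfrak m_0\le\kappa_A,\kappa_B\le{\rm non}(\mathcal M)\le\mathfrak c.$$
*Under Martin's axiom, $\kappa_A=\kappa_B=\mathfrak c$. If ZFC is consistent, then Theorems A and B, with "second countable" replaced by "of weight at most $\aleph_1$", can be neither proved nor refuted in ZFC.*

**Proof.** The inequalities follow from Theorems 1 and 2, and Martin's axiom gives $\mathfrak m_0=\mathfrak c$. Under the continuum hypothesis, both modified statements are false by Theorem 1. Under Martin's axiom with $\mathfrak c>\aleph_1$, both are true by Theorem 2. Each of these two hypotheses is consistent relative to ZFC. $\square$

**Remark 3.** In condition (ii) of Theorem 2, finiteness of $(c_X)_{(p)}$ cannot be weakened to second countability, by Theorem 1(a). Nor can condition (i) be replaced in ZFC by $w(c_X)<\mathfrak c$, because ${\rm non}(\mathcal M)=\aleph_1<\mathfrak c$ in the Cohen model [8]. We have not identified $\kappa_A$ and $\kappa_B$ in models where $\mathfrak m_0<{\rm non}(\mathcal M)$.

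**Remark 4.** Theorem 2 does not follow simply by applying Theorems A and B to second countable factor groups. There are, in ZFC, indecomposable Abelian groups of cardinality $\aleph_1$ all of whose countable subgroups are free [14]. The character group of such a group contains no circle, although all its second countable factor groups are tori. If $\mathfrak m_0>\aleph_1$, Theorem 2 nevertheless applies to it.

The use of Martin's axiom to produce homomorphisms into $\mathbb Z$ has precedents in algebra [14, §5], [15]. Cardinal bounds for the Specker phenomenon are studied in [16].

**Remark 5.** The Kac–Bernstein theorem behaves in the same way. On a second countable group containing no circle, two independent variables with nonvanishing characteristic functions and with independent sum and difference are Gaussian (see the account in [17]). This independence is expressed by the equation
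$$\hat\mu_1(u+v)\hat\mu_2(u-v)=\hat\mu_1(u)\hat\mu_2(u)\hat\mu_1(v)\hat\mu_2(-v).$$
Since $\ell(u+v)=\ell(u-v)$, the non-Gaussian pair $\mu_+,\mu_-$ in (7) satisfies it.

Conversely, for nonvanishing characteristic functions the equation implies that $-\ln|\hat\mu_1\hat\mu_2|$ satisfies (1), so $\mu_1*\bar\mu_1*\mu_2*\bar\mu_2$ is Gaussian. On the groups of Theorem 2, it follows that $\mu_1$ and $\mu_2$ are Gaussian. Hence Theorem 3 holds for this characterization as well.
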